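\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\Ot}[1]{\tilde{\mathcal{O}}\!\left(#1\right)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\avg}{\frac1k\sum_\kappa}
\newcommand{\yes}{\textsc{Yes}}
\newcommand{\no}{\textsc{No}}

\begin{document}

\title{Nearly Tight Communication Bounds for\\
Checking Floating Point Sum Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integer sum aggregation can be checked with very little communication
(H\"ubschle-Schneider and Sanders, 2017). We determine how much of this survives
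rounding. Let $n$ nonnegative floating point numbers with $k\le n$ keys be
spread over $p$ processors, where $n/p\ge\log p+7$. A checker without a
certificate has to accept sums that are within one unit in the last place and
detect an error of $g\ge2$ units. If the asserted sums are known everywhere, and
the precision is at least $100\log(gp)$ bits and polylogarithmic in $n$, the
optimal bottleneck communication volume is $\min\{n/p,\,k/g^2\}+1$ up to
polylogarithmic factors. For $k=\Theta(n)$ and $g\le p^{1/2-\varepsilon}$ we
prove a lower bound of $\Omega((n/p)\log p)$ bits, whereas cutting the machine
into two parts yields only about $n/(pg^2)$.
\end{abstract}

\section{Introduction}

Big Data frameworks run on so many machines that silent errors, whether caused
by hardware or by bugs, are a practical concern. H\"ubschle-Schneider and
Sanders~\cite{HS} guard against them with \emph{checkers}, which are small
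probabilistic programs that compare the input of an operation with its output.
Their central example is sum aggregation, which adds up the values belonging to
each key. For integers, a few checksums suffice, however many keys there are.
They close by asking for lower bounds, and by asking whether this checker can be
carried over to floating point numbers.

Consider a programmer who tries to do so. A correct floating point sum is
rounded, so she has to allow a tolerance for every key. In a checksum, the
rounding errors of many keys accumulate and hide a real fault. She can use more
checksums, or she can give up and repeat the aggregation. She can also settle
for detecting only those faults that exceed the tolerance by a large factor $g$,
which we call the \emph{gap}. One would hope that a moderate gap is enough to
make checking much cheaper than repeating the operation.

As in~\cite{HS,SSM}, the cost we care about is the \emph{bottleneck
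communication volume}, \emph{i.e.}, the traffic at the busiest processing
element (PE). With $n$ elements on $p$ PEs, an algorithm is \emph{communication
efficient} if each PE exchanges $o(n/p)$ elements in polylogarithmically many
messages.

We show that the two obvious options are essentially the only ones. For $k$
keys, checksums cost about $k/g^2$ per PE and recomputation costs about $n/p$.
No checker without a certificate beats both by more than a polylogarithmic
factor, no matter how many rounds it uses. When $k=\Theta(n)$, communication
efficient checking therefore sets in only at $g\approx\sqrt p$. The lower bound
needs neither cancellation nor an inaccurate summation algorithm. All its inputs
are positive, and the checker only has to accept correctly rounded sums.

Table~\ref{tbl} summarizes the bounds and their assumptions. They are
asymptotic, and our constants are too large to give a numerical statement about
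a fixed format such as double precision.

\begin{table}[h]
\caption{Bottleneck volume in bits. Parameters: input size $n$; number of PEs
$p\ge2$, with $n/p\ge\log p+7$; number of keys $k\le n$; gap $g\ge2$. Lower
bounds assume a precision of at least $100\log(gp)$ bits. Upper bounds assume
nonnegative values, polylogarithmic precision, and a result known to all PEs.}
\label{tbl}
\centering\small
\begin{tabular}{llll}\toprule
\textbf{Range} & \textbf{From~\cite{BJKS}} & \textbf{Our lower bound} &
\textbf{Upper bound}\\\midrule
all $g$ & $\Omega\!\left(\frac{\min\{n/p,k\}}{g^2}\right)$ &
$\Omega\!\left(\min\left\{\frac{n}{p\log g},\frac{k}{g^2\log^4g}\right\}\right)$ &
$\Ot{\min\left\{\frac np,\frac k{g^2}\right\}+1}$\\[2mm]
$k=\Theta(n)$, $g\le p^{1/2-\varepsilon}$ &
$\Omega\!\left(\frac{n}{pg^2}\right)$ &
$\Omega\!\left(\frac np\log p\right)$ &
$\Oh{\frac np\log p}^{\mathrm a}$\\\bottomrule
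\multicolumn{4}{l}{$^{\mathrm a}$ if $p$ and $n/p$ are both $n^{\Omega(1)}$ and
the precision is $\Oh{\log n}$ bits.}
\end{tabular}
\end{table}

\section{Preliminaries}\label{s:prelim}

We write $a..b$ for $\{a,\ldots,b\}$ and $\log$ for the binary logarithm. The
notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $n$.

\paragraph{Distribution of Input} Each of $p\ge2$ PEs holds at most $m:=n/p$
$(\textit{key},\textit{value})$-pairs, placed arbitrarily. Keys are from $1..k$
with $k\le n$. We assume throughout that $m$ is an integer with $m\ge\log p+7$.
Let $s_\kappa$ be the exact sum of the values with key $\kappa$.

\paragraph{Error Model} All PEs know the asserted sums $o_\kappa$ and tolerances
$\tau_\kappa>0$. A checker with gap $g\ge2$ must accept if
$|s_\kappa-o_\kappa|\le\tau_\kappa$ for every key. It must reject with
probability at least $1-\delta$ if $|s_\kappa-o_\kappa|\ge g\tau_\kappa$ for
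some key. The verdict is given by PE~1. Our lower bounds even allow an error
probability of $1/3$ on both sides.

\paragraph{Floating Point Numbers} We use a binary format with $w$ significand
bits whose range includes $1$ and $2^{w+2}$. The tolerance is
$\tau_\kappa=\ulp(o_\kappa)$, where the unit in the last place of
$o\in[2^j,2^{j+1})$ is $\ulp(o)=2^{j+1-w}$.

\paragraph{Certificates} The checker receives no certificate. This matters: an
operation that also reported its unrounded sums could be handled by an exact
integer checker.

\paragraph{Communication} PEs share unlimited randomness and exchange messages
asynchronously, so timing carries no information. A message is charged its
length plus $\lceil\log p\rceil$ bits for the address. The \emph{volume} $V$ is
the largest number of bits sent and received by one PE in any execution. Clearly
$V\ge1$.

Fix the random bits and a delivery schedule. Whenever a PE that holds data is
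started or receives a message, let it write the messages it sends in response on
a public board, in a self-delimiting code. PEs without data can be simulated
from the board. The resulting \emph{transcript} $\Pi$ includes the verdict and
has $\Oh V$ bits per PE that holds data. As usual, the inputs producing a given
transcript form a Cartesian product with one factor per PE. The lower bounds use
only these facts.

\paragraph{Information} Entropy $H$, mutual information $I$ and relative entropy
$\mathrm{KL}$ are in nats, and $\TV$ is total variation distance. We use the
chain rule, convexity of $\mathrm{KL}$, and Pinsker's inequality
$\mathrm{KL}\ge2\TV^2$~\cite{CT}. We also use the change of measure inequality
\begin{equation}\label{eq:dv}
\E_{\mathcal P}\,\varphi\le\KL{\mathcal P}{\mathcal Q}+\ln\E_{\mathcal Q}\,e^\varphi ,
\end{equation}
which follows from Jensen's inequality.

\section{Related Work}

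Checksums that tolerate rounding errors are a theme of algorithm-based fault
tolerance. For instance, Napolean et al.~\cite{NSP} find that rounding noise
dictates the number of buckets when sketching errors in matrix products. Our
checker combines standard sketches~\cite{AMS,CCF}, and we include it to show
that the lower bound is nearly tight.

For two parties, our problem is the gap-$\ell_\infty$ problem of Saks and
Sun~\cite{SS}. The closest earlier result is due to Bar-Yossef et
al.~\cite{BJKS}: for $a,a'\in(0..G)^k$, distinguishing $\|a-a'\|_\infty\le1$
from $\|a-a'\|_\infty\ge G$ with a small constant error probability takes
$\Omega(k/G^2)$ bits. This gives volume $\Omega(\min\{n/p,k\}/g^2)$, the best
bound for general $g$ that we know of. Lemmata~\ref{lem:cut}
and~\ref{lem:noise} adapt their cut-and-paste argument and their idea of
crossing the gap in unit steps.

Bounds for many parties are often obtained by cutting one of them off from the
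rest, as in symmetrization~\cite{PVZ,WZ}. Cuts do not help here. If the smaller
side has $t$ PEs, it holds at most $tm$ keys. The other side can subtract the
asserted result and discard its entries that are within the tolerance. For a
correct result, at most $tm$ deviations of at most twice the tolerance remain.
Hence $\Ot{tm/g^2+1}$ counters of the sketches in~\cite{AMS,CCF} solve the
two-party problem, which is only $\Ot{m/g^2+1}$ per PE on the smaller side.

Braverman and Oshman~\cite{BO} prove that $p$-party set disjointness on $k$
items needs $\Omega(k\log p)$ bits on a public board. This is a precedent for
our factor $\log p$, but their problem has no gap. Theorems that turn protocols
into linear sketches~\cite{LNW,HLY} need parties that can hold dense vectors.
Recent work treats sums of sparse binary vectors under $\ell_1$ error with one
message per party~\cite{YF}, and norms of sums of nonnegative
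vectors~\cite{WXZ}. Neither covers the distance between a sum and an asserted
result in the maximum norm. Placing the input at random goes back at least to
Chakrabarti et al.~\cite{CCM}. Lemma~\ref{lem:smooth} is a variant over the
integers of the fact that random subset sums extract randomness~\cite{IN}.

\section{Lower Bound for Sum Aggregation}\label{s:lower}

\begin{thm}\label{thm:lower}
Let $p\ge2$, $n/p\ge\log p+7$, $k\le n$ and $g\ge2$. Consider a checker with gap
$g$ and volume $V$ for floating point sum aggregation with $w$ significand bits.
\begin{enumerate}
\item[(a)] If $w\ge100\log g$, then
$V=\Omega\!\left(\min\left\{\dfrac{n}{p\log g},\ \dfrac{k}{g^2\log^4g}\right\}\right)$.
\item[(b)] Fix $\varepsilon\in(0,1)$. If $g^2\le(kp/n)^{1-\varepsilon}$ and
$w\ge100\log(kp/n)$, then $V=\Omega\!\left(\dfrac np\log\dfrac{kp}n\right)$,
with a constant that depends on $\varepsilon$.
\end{enumerate}
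Both bounds hold for two-sided error $1/3$, even if all input values are
positive and only correctly rounded sums have to be accepted.
\end{thm}

The transcript can be $p$ times longer than the volume. However, a PE with small
volume cannot even say which keys it holds, and this makes most of the
transcript useless. We consider a random half of the PEs and hide the values of
a small random set $T$ of keys. Then the transcript says little about any one of
their remaining values, even given all the others (Lemma~\ref{lem:info}).
Consequently, a random partial sum of the values of a key has a smooth
distribution (Lemma~\ref{lem:smooth}). Uncovering $T$ again amounts to sending
one short message, which cannot pin down many such sums in the presence of
rounding errors (Lemma~\ref{lem:noise}). Yet a checker has to pin them down
(Lemma~\ref{lem:cut}).

\subsection{Hard Inputs}

Let $G\ge1$, $L\ge10^5$ and $M\ge2$ be integers. Until Section~\ref{ss:proof},
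$k$ is a multiple of $M$. Define
\[
\lambda:=\ln(GL),\qquad q:=(GL)^2,\qquad h:=\lceil250\lambda\rceil,\qquad
r:=16hL,\qquad D:=4rq .
\]
Note that $r\le4016L\lambda\le q$. Let $\nu$ be the distribution that is $0$
with probability $1-1/L$ and otherwise uniform on $1..q$. Its entropy satisfies
$H(\nu)\le(1+\ln L+\ln q)/L\le4\lambda/L$.

There are $r$ \emph{layers}. Layer $\ell$ has a \emph{slot} $e=(\kappa,\ell)$
for every key $\kappa$, with an independent value $x_e\sim\nu$. Each layer has
$k/M$ PEs of its own, so there are $P:=rk/M$ \emph{layer PEs}. Each of them has
$M$ positions. The \emph{placement} consists of an independent, uniformly random
bijection between slots and positions for each layer. We write $e_{i,j}$ for the
slot at position $j$ of PE $i$. The input of a layer PE is the set of pairs
$(\kappa,x_{\kappa,\ell})$ given by its slots with nonzero value. In particular,
it does not depend on the order of the positions.

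Finally, let $\xi_\kappa,\xi'_\kappa$ be independent random bits, and let
$z_\kappa:=\xi_\kappa+\xi'_\kappa-1$ be the \emph{rounding error}. Further PEs
hold, at fixed locations, the \emph{balancing values}
\[ y_\kappa:=D-\sum_{\ell}x_{\kappa,\ell}+z_\kappa . \]
This defines the distribution \yes, in which every sum is within $1$ of $D$. In
the distribution \no, we also add $G$ or $-G$, with a random sign, to the
balancing value of one uniformly random key. All balancing values lie in
$1..2D$.

\begin{lem}\label{lem:main}
Let $N$ be an integer with $1\le N\le M/2$ and $G^2L^3\lambda^2N\le k$. If the
transcript of a deterministic protocol under \yes\ has entropy
\[ \Lambda\le10^{-4}\,PN\,\frac{\ln^2L}{L\lambda}, \]
then $\mathbf P_{\yes}[\text{reject}]+\mathbf P_{\no}[\text{accept}]\ge0.4$.
\end{lem}

The proof takes up the next four subsections. Set $K:=\lceil L^2\lambda
N\rceil\le k$. We use three auxiliary random variables, independent of each
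other and of the input. The protocol sees none of them.
\begin{itemize}
\item The set $J$ contains every layer PE independently with probability $1/2$.
Let $A$ be the set of slots placed on PEs in $J$.
\item The vector $\sigma\in\{0,1\}^r$ is uniformly random.
\item The set $T$ of keys is obtained by drawing a size uniformly from $0..K-1$
and then a uniformly random set of that size. Let $A(T)$ be the set of slots in
$A$ whose keys are not in $T$.
\end{itemize}
Define the partial sums and their noisy versions by
\[
X_\kappa:=\sum_{\ell:\,(\kappa,\ell)\in A}\sigma_\ell\,x_{\kappa,\ell},
\qquad W_\kappa:=X_\kappa-\xi_\kappa .
\]
Probabilities refer to \yes\ unless stated otherwise. The subscript $-\kappa$
means all keys but $\kappa$.

\subsection{Cut and Paste}

For an integer random variable $B$ and a discrete random variable $Y$, define
the \emph{overlap}
\[
\ov(B\mid Y):=\sum_{b,y}\min\bigl\{\prob{B=b,\,Y=y},\ \prob{B=b+G,\,Y=y}\bigr\}.
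\]
It measures how hard it is to notice a shift of $B$ by $G$ when $Y$ is known.
Adding variables to $Y$ cannot increase it. Let
$\ov_\kappa:=\ov(W_\kappa\mid J,A,\sigma,\Pi,W_{-\kappa})$.

\begin{lem}\label{lem:cut}
$\mathbf P_{\yes}[\text{reject}]+\mathbf P_{\no}[\text{accept}]\ge\avg\ov_\kappa$.
\end{lem}
\begin{proof}
Condition on $(J,A,\sigma)$ and on the key $\kappa$ modified by \no. Let Alice
consist of the PEs in $J$ whose layer has $\sigma_\ell=1$, and Bob of all other
PEs. The placement and the values of Alice's slots are independent of those of
Bob's slots. If $X'$ is the vector of per-key sums of Bob's slots, then
$y=D-1-W-X'+\xi'$. Hence Bob's input is generated from $W$ using randomness that
is independent of $W$ and of Alice's input. Under \no, it is generated in the
same way from $W\pm\mathbf g$, where $\mathbf g$ has entry $G$ at key $\kappa$
and $0$ elsewhere.

Fix a transcript. Let $\varphi(v)$ be the probability that $W=v$ and that
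Alice's input lies in her factors of the corresponding Cartesian product. Let
$\psi(v)$ be the probability that Bob's input, generated from $v$, lies in his
factors. Under \yes, the transcript occurs together with $W=v$ with probability
$F(v):=\varphi(v)\psi(v)$. Under \no, it occurs with probability
\[
\frac12\sum_v\bigl(\varphi(v)\psi(v+\mathbf g)+\varphi(v+\mathbf g)\psi(v)\bigr)
\ \ge\ \sum_v\sqrt{F(v)F(v+\mathbf g)}\ \ge\ \sum_v\min\{F(v),F(v+\mathbf g)\}.
\]
The last sum is also at most $\sum_vF(v)$, the probability of the transcript
under \yes. Use the first bound for accepting transcripts and the second for
rejecting ones. Summing over transcripts and averaging over $(J,A,\sigma)$ and
$\kappa$ proves the claim.
\end{proof}

\subsection{The Effect of Rounding Errors}

For a finitely supported $f:\mathbb Z\to\mathbb R_{\ge0}$, let
\[
f_*(a):=\min_{j\in0..G}f(a+j),\qquad \Phi(f):=\sum_af_*(a),\qquad
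\nabla f(a):=f(a+1)-f(a).
\]
The functional $\Phi$ is monotone and concave. Since
$f_*(a)\ge f(a)-\sum_{j=0}^{G-1}|\nabla f(a+j)|$, we have
\begin{equation}\label{eq:phi}
\Phi(f)\ge\|f\|_1-G\,\|\nabla f\|_1 .
\end{equation}
Let $Y_\kappa:=(J,A,z,\Pi,T,x_{A(T\cup\{\kappa\})})$, and let $f_\kappa$ be the
conditional distribution of $X_\kappa$ given $(\sigma,Y_\kappa)$. Its expected
\emph{roughness} is
\[ R_\kappa:=\E\bigl[\mathbf 1_{\kappa\notin T}\,(1-\Phi(f_\kappa))\bigr]. \]

\begin{lem}\label{lem:noise}
$\displaystyle\avg\ov_\kappa\ \ge\ \frac12-\frac Kk-G\sqrt{\frac{10\lambda K}k}-\avg R_\kappa$.
\end{lem}
\begin{proof}
Let $U:=(X_T,\xi_T)$. Given $T$, its entropy is at most
$K\ln(2rq+2)\le5\lambda K$. For $\kappa\notin T$, let $C_\kappa$ consist of
$(J,A,\sigma,z,\Pi,T)$, all $W_{\kappa'}$ with $\kappa'\notin T\cup\{\kappa\}$,
and all $X_{\kappa'}$ with $\kappa'\notin T$ and $\kappa'<\kappa$. By the chain
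rule, for each fixed $T$,
\begin{equation}\label{eq:short}
\sum_{\kappa\notin T}I(X_\kappa;U\mid C_\kappa,W_\kappa)\le5\lambda K .
\end{equation}
The pair $(C_\kappa,U)$ determines $(J,A,\sigma,\Pi,W_{-\kappa})$, so we may
condition on it when bounding $\ov_\kappa$ from below.

Fix a value $c$ of $C_\kappa$ with $\kappa\notin T$ and $z_\kappa=0$. The input
depends on $\xi$ and $\xi'$ only through $z$. Therefore, given $c$, the bit
$\xi_\kappa$ is uniform and independent of $(X_\kappa,U)$. Let $f$ be the
distribution of $X_\kappa$ given $c$, and $Q_a$ that of $U$ given $c$ and
$X_\kappa=a$. Put $b_a:=\min\{f(a),f(a+1)\}$ and, where $b_a>0$,
$t_a:=\TV(Q_a,Q_{a+1})$. Given $W_\kappa=a$, we have $X_\kappa\in\{a,a+1\}$. Let
$\bar Q_a$ be the corresponding mixture of $Q_a$ and $Q_{a+1}$. By Pinsker's
inequality and the triangle inequality,
\[
I_c:=I(X_\kappa;U\mid W_\kappa,\,C_\kappa=c)
\ge\sum_a\frac{b_a}2\bigl(\KL{Q_a}{\bar Q_a}+\KL{Q_{a+1}}{\bar Q_a}\bigr)
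\ge\frac12\sum_ab_at_a^2 .
\]
Subtracting an independent bit cannot decrease the overlap. Hence, given $c$,
\begin{align*}
\ov(W_\kappa\mid U)\ge\ov(X_\kappa\mid U)
&\ge\sum_af_*(a)\bigl(1-\TV(Q_a,Q_{a+G})\bigr)\\
&\ge\Phi(f)-G\sum_ab_at_a\ \ge\ \Phi(f)-G\sqrt{2I_c}.
\end{align*}
Here we used $\TV(Q_a,Q_{a+G})\le\sum_{j<G}t_{a+j}$, then $f_*(a)\le b_{a+j}$
for $0\le j<G$, and finally Cauchy--Schwarz with $\sum_ab_a\le1$.

Now average over $c$ and $\kappa$, counting zero when $\kappa\in T$ or
$z_\kappa\ne0$. By~\eqref{eq:short} and Jensen's inequality, the terms
$G\sqrt{2I_c}$ contribute at most $G\sqrt{10\lambda K/k}$. The variable
$C_\kappa$ is a function of $(\sigma,Y_\kappa,\xi_{-\kappa})$, and the
distribution of $X_\kappa$ given this triple is $f_\kappa$. By concavity, the
terms $\Phi(f)$ for key $\kappa$ thus contribute at least
\[
\E\bigl[\mathbf 1_{z_\kappa=0,\ \kappa\notin T}\,\Phi(f_\kappa)\bigr]
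\ge\frac12-\frac Kk-R_\kappa .\qedhere
\]
\end{proof}

\subsection{Smoothness of Partial Sums}

For $e\in A(T)$, let $\mu^0_e$ be the conditional distribution of $x_e$ given
$(J,A,z,\Pi,T)$ and the values on $A(T)\setminus\{e\}$. Define
\[
\iota(e):=\ln\frac{\mu^0_e(x_e)}{\nu(x_e)},\qquad
\Gamma_\kappa:=\E\sum_{\ell=1}^r\iota(\kappa,\ell),
\]
where $\iota(e):=0$ for $e\notin A(T)$. Thus $\Gamma_\kappa$ measures how
predictable the values of key $\kappa$ have become.

\begin{lem}\label{lem:smooth}
$\displaystyle R_\kappa\le\frac{4(\Gamma_\kappa+1)}{h\ln L}+\frac{16}L$.
\end{lem}
\begin{proof}
Let $u_\ell:=x_{\kappa,\ell}$ if $(\kappa,\ell)\in A$, and $u_\ell:=0$
otherwise. Then $X_\kappa=\langle\sigma,u\rangle$, and $\sigma$ is independent
of $(u,Y_\kappa)$. Let $\nu_A$ be the distribution of $u$ given $A$, which is a
product distribution, and let $\mu$ be its distribution given $Y_\kappa$. Expand
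$\KL\mu{\nu_A}$ by the chain rule. By convexity, each term can only grow in
expectation when we condition on all other coordinates of $u$. Hence
$\E[\mathbf 1_{\kappa\notin T}\KL\mu{\nu_A}]\le\Gamma_\kappa$.

Let $\mu'$ be the restriction of $\mu$ to the vectors with
$\mu(u)\le L^{h/4}\nu_A(u)$, without renormalization. The negative part of
$\ln(\mu/\nu_A)$ has expectation at most $1$ under $\mu$. So Markov's inequality
gives
\[ 1-\|\mu'\|_1\le\frac{4(\KL\mu{\nu_A}+1)}{h\ln L}. \]
Let $f(a):=\mu'\{u:\langle\sigma,u\rangle=a\}\le f_\kappa(a)$.
By~\eqref{eq:phi}, it remains to show that $G\,\E\|\nabla f\|_1\le16/L$.

Put $\hat f(\theta):=\sum_af(a)e^{\mathrm i\theta a}$. Averaging over $\sigma$
gives
\begin{equation}\label{eq:fourier}
\E_\sigma|\hat f(\theta)|^2\le\sum_{u,u'}\mu'(u)\mu'(u')
\prod_{\ell=1}^r\Bigl|\cos\frac{\theta(u_\ell-u'_\ell)}2\Bigr| .
\end{equation}
Fix $\theta$ with $10/q\le|\theta|\le\pi$. For $a$ uniform on $1..q$ we have
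$|\E e^{\mathrm i\theta a}|\le\pi/(q|\theta|)<1/3$, and so
$\E\cos^2(\theta a/2)\le2/3$. By Markov's inequality,
$\cos^2(\theta a/2)\le8/9$ with probability at least $1/4$. Call $\ell$
\emph{active} for $u$ if $\cos^2(\theta u_\ell/2)\le8/9$. Without conditioning,
the $u_\ell$ are independent, and each is active with probability at least
$1/(8L)$. As $r/(8L)=2h$, a Chernoff bound shows that fewer than $h$ coordinates
are active with probability at most $e^{-h/4}$. Averaged over $Y_\kappa$, such
vectors $u$ contribute at most $e^{-h/4}$ to~\eqref{eq:fourier}.

For any other $u$, fix $h$ active coordinates. The vectors $u'$ that are nonzero
in at least half of them have $\nu_A$-measure at most $2^hL^{-h/2}$. Their
$\mu'$-measure is therefore at most $2^hL^{-h/4}\le2^{-h}$. For all remaining
$u'$, the product in~\eqref{eq:fourier} is at most $(8/9)^{h/4}$. Altogether,
\[ \E|\hat f(\theta)|^2\le e^{-h/4}+2^{-h}+(8/9)^{h/4}\le3q^{-3}. \]
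For $|\theta|<10/q$ we use $|\hat f|\le1$. Parseval's identity now yields
\[
\E\|\nabla f\|_2^2=\frac1{2\pi}\int_{-\pi}^\pi|e^{\mathrm i\theta}-1|^2\,
\E|\hat f(\theta)|^2\,d\theta\le\frac1{3\pi}\Bigl(\frac{10}q\Bigr)^3+\frac{12}{q^3}
\le\frac{119}{q^3}.
\]
The support of $\nabla f$ has at most $2rq$ points. By Cauchy--Schwarz,
$\E\|\nabla f\|_1\le16\sqrt r/q\le16/(GL)$.
\end{proof}

\subsection{What the Transcript Reveals}

We now use the random placement. The bound below involves only $\Lambda/P$, the
length of the transcript \emph{per PE}.

\begin{lem}\label{lem:info}
$\displaystyle\frac1{rk}\sum_\kappa\Gamma_\kappa\ \le\
\frac{8\lambda\Lambda}{PN\ln L}+\frac{16\lambda N}K+\frac2{L^2}$.
\end{lem}
\begin{IEEEproofreplacement}
\end{IEEEproofreplacement}
\begin{proof}
Call a position $t=(i,j)$ \emph{probed} if $i\in J$ and $j\le N$, and order the
probed positions lexicographically. The function $\iota$ does not depend on the
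order of the slots within the PEs, and this order is uniformly random. Thus
\begin{equation}\label{eq:probe}
\E\sum_{t\text{ probed}}\iota(e_t)=\frac NM\sum_\kappa\Gamma_\kappa
=\frac{PN}{rk}\sum_\kappa\Gamma_\kappa .
\end{equation}

Condition on $J$, and fix a probed position $t=(i,j)$ in layer $\ell$. Let
$J_\ell$ be the set of PEs of $J$ in this layer. Let $E_t$ be the list of slots
at earlier probed positions, and let $F:=\{e_{i,1},\ldots,e_{i,j-1}\}$. Let $S$
be the set of slots of $A$ in layer $\ell$ that do not occur in $E_t$. Since
$N\le M/2$, we have $|S|\ge M|J_\ell|/2$. Given $(A,E_t)$, the slot $e_t$ is
uniform on $S$.

Put $\omega:=(A,E_t,z,x,\Pi,T)$. We compare two distributions of a pair
$(\omega,e)$. Under $\mathcal P$, we take $e=e_t$. Under $\mathcal Q$, we draw
$\omega$ and then choose $e$ afresh, uniformly from $S$. Then
\[ \Delta_t:=\KL{\mathcal P}{\mathcal Q}=I(e_t;\,z,x,\Pi,T\mid A,E_t). \]
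Given $A$, the placement is independent of $(z,x,T)$. So the chain rule gives
\begin{equation}\label{eq:delta}
\sum_t\Delta_t=I\bigl((e_t)_t;\,\Pi\mid A,z,x,T\bigr)\le\Lambda .
\end{equation}

For a slot $e\in S\cap A(T)$, we introduce two more conditional distributions of
$x_e$. Both condition on $(A,E_t,z,\Pi,T)$, and neither conditions on the
position of $e$. In addition,
\begin{itemize}
\item $\mu_e^+$ conditions on the values on $(A(T)\cup F)\setminus\{e\}$, and
\item $\mu_e^-$ conditions on the values on $A(T)\setminus(F\cup\{e\})$.
\end{itemize}
Let $\tilde\mu_e:=(1-\eta)\mu_e^-+\eta\nu$ with $\eta:=L^{-3}$. If the key of
$e$ is in $T$, set $\mu_e^0,\mu_e^+,\mu_e^-,\tilde\mu_e$ all equal to $\nu$. In
either case,
\[
\iota(e)=\ln\frac{\mu_e^0(x_e)}{\mu_e^+(x_e)}
+\ln\frac{\mu_e^+(x_e)}{\tilde\mu_e(x_e)}
+\ln\frac{\tilde\mu_e(x_e)}{\nu(x_e)} .
\]
We bound the expectations of these three terms under $\mathcal P$.

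\textbf{(1)} Under $\mathcal Q$, given $e\in A(T)$ and the variables that define
$\mu_e^+$, the value $x_e$ has distribution $\mu_e^+$. These variables also
determine $\mu_e^0$. Hence $\E_{\mathcal Q}[\mu_e^0(x_e)/\mu_e^+(x_e)]\le1$.
By~\eqref{eq:dv}, the first term has expectation at most $\Delta_t$.

\textbf{(2)} The ratio $\rho:=\mu_e^+/\tilde\mu_e$ is at most
$Lq/\eta\le(GL)^6$. With $\gamma:=\ln L/(6\lambda)$, we therefore have
$\rho^\gamma\le L$. For such $\rho$,
\[
\rho^{1+\gamma}-1-(1+\gamma)(\rho-1)\le2\gamma L\,(\rho\ln\rho-\rho+1).
\]
Indeed, both sides and their derivatives vanish at $\rho=1$, and the second
derivatives satisfy $\gamma(1+\gamma)\rho^{\gamma-1}\le2\gamma L/\rho$.
Integrating against $\tilde\mu_e$ gives
$\E_{\mathcal Q}\,\rho(x_e)^\gamma\le1+2\gamma L\,\E_{\mathcal Q}\KL{\mu_e^+}{\tilde\mu_e}$.
Moreover, $\KL{\mu_e^+}{\tilde\mu_e}\le\KL{\mu_e^+}{\mu_e^-}+2\eta$.
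Applying~\eqref{eq:dv} to $\gamma\ln\rho(x_e)$ shows that
\begin{equation}\label{eq:second}
\E_{\mathcal P}\ln\rho(x_e)\le\frac{\Delta_t}\gamma
+2L\,\E_{\mathcal Q}\KL{\mu_e^+}{\mu_e^-}+4L\eta .
\end{equation}

The remaining divergence is what the few values $x_F$ reveal about a fresh slot.
For a fixed set $T'$ of keys, let
\[ \chi(T'):=H\bigl(x_F\mid A,E_t,z,\Pi,\,x_{A(T')\setminus F}\bigr). \]
This function is increasing in $T'$ and lies between $0$ and $NH(\nu)$. Given
$T=T'$, consider a key $\kappa\notin T'$ and the slot $e=(\kappa,\ell)$. Where
$e\in S$, the expectation of $\KL{\mu_e^+}{\mu_e^-}$ is the mutual information
between $x_e$ and $x_F$, given the variables that define $\mu_e^-$. By the chain
rule, this is at most the information that all values of key $\kappa$ in
$A\setminus F$ give about $x_F$ when the values on
$A(T'\cup\{\kappa\})\setminus F$ are known. Thus
\[
\E\bigl[\mathbf 1_{e\in S}\KL{\mu_e^+}{\mu_e^-}\bigm|T=T'\bigr]
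\le\chi(T'\cup\{\kappa\})-\chi(T').
\]
Let $\chi_a$ be the average of $\chi$ over all sets of size $a$. Summing over
$\kappa\notin T'$ and averaging over $T'$, we obtain at most
$\frac1K\sum_{a=0}^{K-1}k(\chi_{a+1}-\chi_a)\le kNH(\nu)/K$. Therefore
\[
\E_{\mathcal Q}\KL{\mu_e^+}{\mu_e^-}\le\frac2{M|J_\ell|}\cdot\frac{kNH(\nu)}K .
\]
Layer $\ell$ has $N|J_\ell|$ probed positions. Summed over all probed positions,
the middle term of~\eqref{eq:second} is thus at most
\[ 2L\cdot r\cdot\frac{2N}M\cdot\frac{kNH(\nu)}K\le PN\cdot\frac{16\lambda N}K . \]

\textbf{(3)} Condition on the whole placement and on $(z,T)$. For $e=e_t$, the
distribution $\tilde\mu_e$ is then a function of $\Pi$ and of the values on
$A\setminus\{e_{i,1},\ldots,e_{i,j}\}$. The true conditional distribution
maximizes the expected log-likelihood, and $x_e\sim\nu$ is independent of those
values. So the third term has expectation at most
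\[ I\bigl(x_{e_{i,j}};\,\Pi\bigm|x_{A\setminus\{e_{i,1},\ldots,e_{i,j}\}}\bigr). \]
Let $x^{(i)}$ denote all values at PE $i$. By the chain rule, the sum over $j$
is at most $I(x^{(i)};\Pi\mid x^{(J\setminus\{i\})})$. We now average over $J$.
Adding $i$ to $J$ or removing it does not change the probability of $J$, and the
$x^{(i)}$ are independent. Hence
\[
\E_J\sum_{i\in J}I\bigl(x^{(i)};\Pi\mid x^{(J\setminus\{i\})}\bigr)
=\E_J\sum_{i\notin J}I\bigl(x^{(i)};\Pi\mid x^{(J)}\bigr)
\le\E_J\,I\bigl((x^{(i)})_{i\notin J};\Pi\mid x^{(J)}\bigr)\le\Lambda ,
\]
where the last step includes the average over the placement and $z$.

We add up the three parts, using~\eqref{eq:delta} and the fact that $PN/2$
positions are probed on average. The left side of~\eqref{eq:probe} is at most
\[ \Bigl(2+\frac1\gamma\Bigr)\Lambda+PN\Bigl(\frac{16\lambda N}K+2L\eta\Bigr). \]
Since $2+1/\gamma\le8\lambda/\ln L$, the lemma follows.
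\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:main})]
With $r=16hL$ and $K\ge L^2\lambda N$, Lemma~\ref{lem:info} gives
\[ \avg\Gamma_\kappa\le16h\bigl(8\cdot10^{-4}\ln L+18/L\bigr). \]
As $L\ge10^5$, Lemma~\ref{lem:smooth} gives $\avg R_\kappa\le0.06$. From
$K\le2L^2\lambda N$ we get $K/k\le2/L$ and
$G\sqrt{10\lambda K/k}\le\sqrt{20/L}$. These two terms add up to less than
$0.02$. Lemmata~\ref{lem:cut} and~\ref{lem:noise} complete the proof.
\end{proof}

\subsection{Choice of Parameters}\label{ss:proof}

\begin{proof}[Proof (Theorem~\ref{thm:lower})]
A constant number of repetitions reduces the error probability to $1/10$. Let
$G:=\lceil4g\rceil+1\le5g$. We first show that for every integer $L\ge10^5$ with
$2r\le p$ and $w\ge5\log(GL)$,
\begin{equation}\label{eq:general}
V=\Omega\!\left(\frac{\ln^2L}\lambda\,
\min\Bigl\{m,\ \frac k{G^2L^4\lambda^3}\Bigr\}\right).
\end{equation}

To turn the hard inputs into floating point instances, we give every key the
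additional value $2^{w+1}$, stored next to its balancing value. We assert the
sum $o:=2^{w+1}+D$ for each of these keys. As $2D=8rq<2^w$, all values are
representable. So is $o$, which is a multiple of $\ulp(o)=4$. Under \yes, every
exact sum is within $1$ of $o$ and thus rounds to $o$. Under \no, one sum is off
by at least $G-1\ge g\cdot\ulp(o)$.

Let $m_0:=\min\{m,\lfloor k/L\rfloor\}$. If $m_0<6$, then $k<6L$ and
\eqref{eq:general} follows from $V\ge1$. Otherwise, put
\[
M:=L\Bigl\lfloor\frac{m_0}6\Bigr\rfloor,\qquad
k':=M\Bigl\lfloor\min\Bigl\{\frac kM,\frac p{2r}\Bigr\}\Bigr\rfloor,\qquad
N:=\Bigl\lfloor\min\Bigl\{\frac M2,\frac{k'}{G^2L^3\lambda^2}\Bigr\}\Bigr\rfloor .
\]
We use the construction with $k'$ keys. The remaining keys do not occur and have
asserted sum $0$. There are $P=rk'/M\le p/2$ layer PEs, and the other $2k'$
values fit on at most $P$ further PEs. A layer PE has $M/L\le m/6$ nonzero
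values on average. By a Chernoff bound, it has more than $m$ with probability at
most $2^{-m}$. In that case it keeps the $m$ with the smallest keys. This
affects some PE with probability at most $p2^{-m}<0.01$. We can therefore fix
the random bits so that the errors on \yes\ and \no\ add up to at most $0.22$.
The transcript has entropy $\Oh{PV}$. If $N\ge1$, Lemma~\ref{lem:main} gives
$V=\Omega(N\ln^2L/(L\lambda))$.

If $m_0=m$, then $pM/(2r)=\Omega(n/\lambda)=\Omega(k/\lambda)$. Otherwise
$k'\ge M=\Omega(k)$. In both cases $k'=\Omega(k/\lambda)$ and
$M=\Omega(\min\{Lm,k\})$. Hence
\[ N+1=\Omega\bigl(L\min\{m,\ k/(G^2L^4\lambda^3)\}\bigr). \]
This proves~\eqref{eq:general} for $N\ge1$. For $N=0$, its right side is
$\Oh1$.

\textbf{(a)} Take $L=10^5$. Then $\lambda=\Theta(\log g)$ and
$5\log(GL)\le100\log g$. If $p\ge2r$, the claim is~\eqref{eq:general}. Otherwise
$p=\Oh{\log g}$, and we use the two-party bound of~\cite{BJKS} with
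$\min\{k,\lfloor m/2\rfloor\}=\Omega(k/p)$ keys. PE~1 holds the values
$a_\kappa+1$. PE~2 holds $4G-1-a'_\kappa$ and $2^{w+1}$, and every asserted sum
is $2^{w+1}+4G$. We obtain $V=\Omega(k/(pg^2))=\Omega(k/(g^2\log g))$.

\textbf{(b)} Let $v:=kp/n=k/m\le p$. If $v$ is bounded in terms of
$\varepsilon$, then so is $g$, and the claim follows from~(a). For larger $v$,
take $L:=\lfloor v^{\varepsilon/5}\rfloor\ge10^5$. Then $GL\le v$, so
$\lambda\le\ln v$ and the precision suffices. Furthermore, $2r\le v\le p$ and
\[ G^2L^4\lambda^3\le25\,v^{1-\varepsilon/5}\ln^3v\le v . \]
The minimum in~\eqref{eq:general} therefore equals $m$, and
$V=\Omega(\varepsilon^2m\ln v)$.
\end{proof}

\section{Matching Checkers}\label{s:upper}

\begin{thm}\label{thm:upper}
Suppose that all PEs know the asserted sums and the tolerances, and that
$o_\kappa$ and all values with key $\kappa$ have magnitude at most
$2^w\tau_\kappa$. Then gap $g\ge2$ can be achieved
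\begin{enumerate}
\item[(a)] with one-sided error $\delta\le1/2$, using $\Oh{\log g}$
all-reductions and volume
\[ \Oh{\bigl(k/g^2+\log^3g\bigr)\log(k/\delta)\,(w+\log n)}; \]
\item[(b)] deterministically, with volume
$\Oh{\frac np(w+\log n)\frac{\log n}{\log(n/p)}}$.
\end{enumerate}
\end{thm}

Nonnegative floating point numbers with $w$ significand bits meet the assumption
on magnitudes. A value larger than $o_\kappa+\ulp(o_\kappa)$ proves that the
result is out of tolerance, so its PE can raise an alarm at once.

\begin{proof}
Treat the numbers $-o_\kappa$ as additional elements, spread evenly over the
PEs. Divide each value by its tolerance and round it to the nearest multiple of
$1/(10n)$. The per-key sums $d_\kappa$ of these numbers have $\Oh{w+\log n}$
bits and differ from $(s_\kappa-o_\kappa)/\tau_\kappa$ by at most $0.1$. We
reject only after computing some $d_\kappa$ exactly and finding
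$|d_\kappa|>1.1$. A result within the tolerance is thus never rejected.

\textbf{(a)} Let $B$ be the largest power of two not exceeding
$\max\{1,\min\{k,g^2/32\}\}$. If $B=1$, sum up the whole vector $d$. Otherwise,
cut the keys into $\Oh{k/g^2+1}$ intervals of length $B$, padding with zeros.
The sum of the $d_\kappa^2$ over an interval can be estimated within a factor
$1\pm\zeta$, with failure probability $\delta/(3k)$, from
$\Oh{\zeta^{-2}\log(k/\delta)}$ randomly signed sums of the
$d_\kappa$~\cite{AMS}. These sums are linear in the input, so an all-reduction
along a binary tree computes them.

Estimate all intervals with $\zeta=1/2$ and select the one with the largest
estimate. Then halve it $\log B$ times, each time keeping the half with the
larger estimate for $\zeta=1/(4\log B)$. Test the one remaining key. With
probability at least $1-\delta$, all estimates are accurate. If some key is off
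by $g$ tolerances, the mean of $d_\kappa^2$ over its interval is at least
$(0.95g)^2/B>27$. The selected interval then has a mean of at least $9$. Each
halving retains at least a fraction $1-1/(2\log B)$ of the mean, so the final
key has $d_\kappa^2\ge4.5$.

\textbf{(b)} Sort the elements by key. Goodrich's algorithm~\cite{Goodrich} does
this in $\Oh{\log n/\log(n/p)}$ rounds, in each of which a PE sends and receives
$\Oh{n/p}$ elements. A segmented prefix sum then yields every $d_\kappa$.
\end{proof}

Together, the two theorems locate the point at which communication efficient
checking becomes possible.

\begin{cor}
Let $k=\Theta(n)$, let $p$ and $n/p$ both be $n^{\Omega(1)}$, and let
$100\log n\le w=\Oh{\log n}$. Consider nonnegative inputs, a result known to all
PEs, a constant failure probability, and a fixed $\varepsilon>0$. For
$2\le g\le p^{1/2-\varepsilon}$, the optimal volume is $\Theta(n/p)$ elements of
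$\Theta(\log n)$ bits, so no communication efficient checker exists. For
$p^{1/2+\varepsilon}\le g\le n^{\Oh1}$, one exists.
\end{cor}

\section{Further Results}

\subsection{Norms of Sums of Sparse Vectors}

If we omit the values $2^{w+1}$ and subtract the asserted sum from the balancing
values, the per-key sums under \yes\ form a vector with entries in $\{-1,0,1\}$.
The proof of Theorem~\ref{thm:lower} then applies unchanged to norm estimation.

\begin{cor}
Let each of $p\ge2$ parties hold a signed integer vector of dimension $k\le pm$
with at most $m\ge\log p+7$ nonzero entries. Distinguishing whether the sum has
maximum norm at most $1$ or at least $g\ge2$ requires some party to communicate
$\Omega(\min\{m/\log g,\ k/(g^2\log^4g)\})$ bits. This holds even on a public
board, where only written bits are charged.
\end{cor}

For fixed $c>2$, the choice $g=(5k)^{1/c}$ gives a lower bound of
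$\min\{m,k^{1-2/c}\}$, up to polylogarithmic factors in $k$, for approximating
$\sum_\kappa|s_\kappa|^c$ within a factor of two.

\subsection{Two Values per Key}

Our hard inputs have logarithmically many values per key. One might try instead
to scatter a two-party instance over the PEs, with two values per key. The
following checker shows that this cannot give Theorem~\ref{thm:lower} for large
gaps.

\begin{thm}
Suppose that every key has exactly two values, that values and asserted sums are
$w$-bit integers, and that all tolerances are $1$. There is a checker with gap
$g\ge2$ and one-sided error $1/10$ whose volume is
$\Oh{(n/(pg)+\log p)(w+\log n)}$ with probability at least $1-1/p$.
\end{thm}
\begin{proof}
Subtract $o_\kappa/2$ from both values of key $\kappa$, and call the results $u$
and $u'$. Choose a shared offset $\theta_\kappa$ uniformly from $(0,g/2)$, and
place thresholds at $\pm(\theta_\kappa+jg/2)$ for all integers $j\ge0$. Let
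$\phi(u)$ be the number of thresholds between $0$ and $u$, with the sign of $u$.
The function $\phi$ is odd, and its level sets are intervals shorter than $g$.
So $|u+u'|\ge g$ implies $\phi(u)+\phi(u')\ne0$. If $|u+u'|\le1$ and
$\phi(u)+\phi(u')\ne0$, then a threshold lies between $u$ and $-u'$. In that
case both $u$ and $u'$ are within distance $1$ of a threshold.

Every value within distance $1$ of a threshold is sent to a PE determined by a
random hash of its key. This happens with probability at most $4/g$,
independently for different keys, so Chernoff bounds give the claimed load. A PE
that receives both values of a key tests them directly and contributes the
correction $-\phi(u)-\phi(u')$ for this key. It remains to verify that the
numbers $\phi(u)$, $\phi(u')$ and any correction add up to exactly zero for each
key. Multiply them by a shared random factor from $1..10$ per key, and add up
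everything in one reduction. If some key has a nonzero sum, the total is zero
with probability at most $1/10$.
\end{proof}

\section{Conclusions}

Rounding changes the cost of checking sum aggregation from a few checksums to
$\min\{n/p,k/g^2\}$, up to polylogarithmic factors and under the assumptions in
Table~\ref{tbl}. With a linear number of keys, a checker that saves a polynomial
factor over recomputation must be prepared to miss errors of roughly $\sqrt p$
units in the last place. A framework that needs a sharper test has to obtain
help from the operation, for example in the form of unrounded sums.

\subsubsection*{Future Work}
Outside the range of Theorem~\ref{thm:lower}(b), our bounds differ by
logarithmic factors. We also do not know whether three values per key already
give the full lower bound, or whether $n/(pg)$ is the right answer for two
values and small gaps. Finally, our checkers need every PE to know the
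tolerances of its keys. The case of a distributed result whose sums have very
different magnitudes is covered by our lower bound only.

\end{document}
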